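# OPE in Latent MDPs is Stretched-Exponential: Tight Guarantees for History-Dependent Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged decisions often concern a subject with a hidden, unchanging trait, and are made by someone who remembers the past. Latent Markov Decision Processes (LMDPs) model the hidden trait. The known off-policy evaluation (OPE) guarantee for general LMDPs, however, needs a behavior policy that discards its memory at prescribed times, and whether this is necessary was left open. We settle the question. With a fixed number of contexts and constant coverage, OPE from a known history-dependent behavior policy has minimax sample complexity $\exp(\Theta(\sqrt H))$ in the horizon $H$. The lower bound uses two contexts, two states, two actions and known transitions. It persists when the learner may intervene on $\sqrt H$ actions per episode. The upper bound follows from a general OPE lemma that needs no separation, policy switching or intervention. If the behavior policy is unknown, $\exp(O(\sqrt{H\log H}))$ episodes still suffice.

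## 1 Introduction

In Reinforcement Learning (RL), a new policy must often be judged from episodes that another policy produced. Importance sampling does this at a cost exponential in the horizon $H$ [12]. In a Markov Decision Process (MDP), this *curse of horizon* disappears once the behavior policy covers the relevant states and actions [10, 15]. It makes no difference whether that policy has memory.

Patients and customers, however, have traits that the logs do not record. An LMDP [6, 7] describes this by drawing one of $M$ MDPs at the start of each episode and concealing the draw. Kwon, Mannor, Caramanis and Efroni [9] proved that LMDPs with $M=O(1)$ are learnable from polynomially many episodes. Their main tool is an OPE lemma for *segmented* behavior policies, which restart with empty memory at up to $2M-1$ checkpoints.

Real logs are unlikely to have this form, since a good decision maker in an LMDP uses the history. This led the authors of [9] to ask for a general OPE lemma:

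> *Does coverage still permit off-policy evaluation in LMDPs when the behavior policy is an arbitrary function of the history?*

We show that it does at a cost of $\exp(\Theta(\sqrt H))$, and that this cost is unavoidable.

### 1.1 Technical Challenges

**Challenge 1: Limitation of Segmented Policies.** The proof in [9] removes a context by subtracting histories that end in the same state. The cancellation lasts only if those histories are continued in the same way. Importance weights can impose an action, but they cannot erase the memory of the behavior policy.

**Challenge 2: Limitation of Existing POMDP Results.** Positive results for partially observed MDPs (POMDPs) assume that observations reveal the hidden state [16, 17], which may fail in an LMDP. The exponential lower bounds for history-dependent logging [5, 11] concern POMDPs whose hidden state changes. Our upper bound shows that, under the coverage considered here, a static context admits no exponential lower bound.

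**Challenge 3: Limitation of Dimension Counting.** Two LMDPs have $2M$ contexts in total, so one might expect $O(M)$ informative actions to distinguish them. But actions can be informative at many different scales, and later actions can nearly cancel earlier ones. A quantitative proof has to account for every scale.

### 1.2 Overview of Our Contribution

The table gives the dependence on $H$ for fixed $M\ge2$. In each row, action probabilities are bounded below and the coverage coefficient is a sufficiently large constant.

| Behavior policy | Coverage | Episodes |
|---|---|---|
| Memoryless | Every segment | $\mathrm{poly}(H)$, from [9] |
| History-dependent | Every segment, after every history | $\exp(\Theta(\sqrt H))$, Theorems 3.2 and 4.3 |
| History-dependent | Every $d$ checkpoints, on average | $\exp(\Theta(H))$, Proposition 3.3 |

For the lower bound, we view the behavior policy as a feedback controller of the posterior over contexts. Although it randomizes at every step, it returns the posterior to the prior with very high precision. The data then fail to show which context earns the reward.

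For the upper bound, we show that overriding the behavior policy on $2M-1$ windows of length $k$ exposes an $e^{-O(H/k)}$ fraction of any difference between two models. The logs contain these overrides with relative probability $e^{-O(k)}$. The two losses balance at $k=\sqrt H$.

## 2 Preliminaries

**Definition 2.1 (LMDP).** Fix finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R$, and an initial state $s_0$. An LMDP $\theta$ consists of mixing weights $(w_m)_{m\in[M]}$ and kernels $p_{m,t}(r,s'\mid s,a)$ for $0\le t<H$. Each episode draws an unobserved context $m\sim w$ and uses its kernels throughout.

The return is a known function of the trajectory with values in $[0,1]$, and $V_\theta^\pi$ is its mean under a policy $\pi$. Policies may depend on the whole history but do not see $m$. A random initial state costs one extra step. Our upper bounds include the time-homogeneous model of [9]. Our lower bounds transfer to it by storing the time in the state.

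**Notation.** Let $S=|\mathcal S|$ and $A=|\mathcal A|$. A *node* is a pair $v=(t,s)$. A *step* $(s,a,r,s')$ joins two nodes at consecutive times, and a *path* is a sequence of consecutive steps. A *history* $h$ is any path from $(0,s_0)$, and $v(h)$ is its last node.

For a path $x$, let $s(x)$ be its last state and $p_m(x)$ the product of its kernel entries. Let $\pi(x\mid h)$ be the product of its action probabilities when it follows $h$. Put
$$P_m^\pi(v\mid h)=\sum_{x:\,v(h)\to v}\pi(x\mid h)\,p_m(x).$$
We write $\mathrm{TV}^\pi(\theta,\theta')$ for the total variation distance between the two trajectory laws under $\pi$. It bounds $|V^\pi_\theta-V^\pi_{\theta'}|$. The symbol $\circ$ denotes the entrywise product.

**Definition 2.2 (Segment Coverage).** Let $C\ge2$. A behavior policy $\psi$ *$C$-covers* $\theta$ if, for all histories $h$, actions $a$, contexts $m$ and later nodes $v$,
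$$\psi(a\mid h)\ge 1/C\qquad\text{and}\qquad\max_\pi P_m^\pi(v\mid h)\le C\,P_m^\psi(v\mid h).$$

The second condition is the segment coverage of [9, Definition A.2], taken over all targets and without the memory reset. Removing resets and interventions from their main coefficient [9, Definition 4.1] gives instead
$$C_d(\psi;\pi)=\max_m\max_E\frac{P_m^\pi(E)}{P_m^\psi(E)},$$
where the event $E$ specifies the steps at $d$ or fewer times. Applying Definition 2.2 between consecutive checkpoints gives $C_d(\psi;\pi)\le C^{2d}$ for every $d$ and $\pi$.

If $\psi$ is memoryless, resets have no effect and each intervention costs a factor of at most $C$. In that case [9, Lemma 4.2] gives $\mathrm{TV}^\pi\le(CH)^{O(M)}\,\mathrm{TV}^\psi$.

## 3 New Perspective on Behavior Policies: Lower Bounds via Feedback

Consider two equally likely contexts $m=\pm1$, two actions $a=\pm1$, and two states, *alive* and *out*. The episode starts alive, and *out* is absorbing. At time $t<H-1$, an alive episode stays alive with probability
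$$\exp\big(-\alpha_t(1-ma_t)\big).$$
The step sizes form $I$ blocks of length $\ell$, with $\alpha_t=2^{-i}/\ell$ in block $i\in[I]$ and $\alpha_t=0$ afterwards. In the model $\theta_\sigma$, for $\sigma=\pm1$, the last step pays $1$ if the episode is alive and $m=\sigma$. All other rewards are zero, and the last step leaves the state unchanged.

Write $X_t=\sum_{u<t}\alpha_ua_u$ and $X=X_{H-1}$. Given survival, the posterior log-odds of the contexts equal $2X$. Thus the last reward distinguishes the models only to the extent that $X$ differs from zero.

The target policy always plays $+1$, so that $X\ge1/2$. The behavior policy is
$$\psi(a\mid h)=\tfrac12\big(1-\eta\,a\,\mathrm{sign}(X_t)\big),\qquad 0<\eta\le\tfrac12,$$
with $\mathrm{sign}(0)=0$. This is a weighted form of Efron's biased coin [3].

Each block halves the bound on $|X_t|$, except with probability $e^{-\Omega(\eta^2\ell)}$. Precision therefore requires many blocks, while reliability requires long ones. Since $I\ell\le H$, the best choice for constant $\eta$ is $I\asymp\ell\asymp\sqrt H$.

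The construction also tolerates interventions. Say that a policy *overrides at most $b$ actions* if, along every trajectory, its action distribution differs from that of $\psi$ at no more than $b$ histories.

**Lemma 3.1 (Posterior Control).** Let $I\ge1$ and $b\ge0$ be integers with $9I(I+2b)\le\eta^2(H-1)$, and set $\ell=\lceil8(I+2b)/\eta^2\rceil$. Then $\psi$ $30$-covers both models. Moreover, every policy $\pi'$ that overrides at most $b$ actions satisfies
$$\mathrm{TV}^{\pi'}(\theta_+,\theta_-)\le7\eta^{-2}2^{-I}.$$

**Theorem 3.2 (Lower Bound).** In the setting of Lemma 3.1, suppose a learner knows $\psi$, $\theta_+$ and $\theta_-$, and observes $n$ episodes from one of the two models. In each episode it may override at most $b$ actions, chosen adaptively. Suppose that in both models, with probability at least $2/3$, it estimates the target value within $1/7$. Then
$$n\ge\eta^2\,2^I/21.$$
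The same bound holds for finding a $1/7$-optimal policy.

Taking $\eta=1/2$ and $b=0$ gives $n=\Omega(2^{\sqrt H/6})$. The bound remains $\exp(\Omega(\sqrt H))$ for $b\le\sqrt H$, and polynomial sample complexity requires $b=\Omega(H/\log H)$. The bound is superpolynomial even for $\eta=H^{-1/4}$, when all action probabilities tend to $1/2$.

**Why is coverage required after every history?** A bound on $C_d$ alone leaves the full curse of horizon in place.

**Proposition 3.3 (Average Coverage Is Insufficient).** For every fixed $d$ and arbitrarily large $H$, there are two LMDPs with $M=A=2$ and $S=O(H)$, a memoryless target $\pi$, and a behavior policy $\psi$ with the following properties. All action probabilities of $\psi$ are at least $1/3$, and $C_d(\psi;\pi)\le e^24^{d+1}$ in both models. Yet estimating $V^\pi$ within $1/7$ with probability $2/3$ requires $\exp(\Omega(H/d))$ episodes.

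Importance sampling matches this up to the constant in the exponent.

## 4 Evaluation in LMDPs via Few Overrides

We now show that no LMDP hides information substantially better than the example above.

### 4.1 Off-Policy Evaluation with History-Dependent Behavior

**Lemma 4.1 (General OPE Lemma).** Let $\theta^*$ and $\theta$ be LMDPs with $M$ contexts and $H\ge2$. Let $\psi$ be any history-dependent policy that $C$-covers $\theta^*$. Then
$$\max_\pi\mathrm{TV}^\pi(\theta^*,\theta)\le\Gamma\cdot\mathrm{TV}^\psi(\theta^*,\theta),$$
where we may take

1. $\Gamma=(4MC^2)^{2M\lceil\sqrt H\rceil}$ if $\psi$ also $C$-covers $\theta$;
2. $\Gamma=C^{\,cM^2\sqrt{H\log H}}$ for arbitrary $\theta$, with $c$ an absolute constant.

Neither bound depends on the number of states, the mixing weights, or any separation between contexts.

### 4.2 Sufficiency of $2M-1$ Windows

Fix $k\in[H]$ and divide the episode into $L=\lceil H/k\rceil$ consecutive *windows* of length at most $k$. The following statement underlies Lemma 4.1.

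**Lemma 4.2 (Few Overrides Suffice).** Suppose $\psi$ $C$-covers $\theta^*$ and $\theta$. There is a policy $\pi'$ that agrees with $\psi$ outside at most $2M-1$ fixed windows and satisfies
$$\mathrm{TV}^{\pi'}(\theta^*,\theta)\ge(4MC)^{-2ML}\max_\pi\mathrm{TV}^\pi(\theta^*,\theta).$$

Together with Lemma 3.1, this determines the value of interventions. Fix $M\ge2$ and $C\ge30$, and let $\sqrt H\le b=o(H)$. In the worst case, $b$ overrides expose an $\exp(-\Theta(H/b))$ fraction of the distance between two models.

### 4.3 The Estimator

The overrides occur only in the analysis. The estimator is maximum likelihood on the unmodified logs. Given $n$ episodes and a confidence level $\delta$, it proceeds as follows.

1. If $\psi$ is known, let $\Theta_0$ be the set of LMDPs that $\psi$ $C$-covers. Otherwise let $\Theta_0$ contain all LMDPs with $M$ contexts.
2. Choose a finite $\delta/(2n)$-net $\mathcal N\subseteq\Theta_0$ for the distance $\max_\pi\mathrm{TV}^\pi$.
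3. Return $\hat\theta\in\mathcal N$ maximizing $\prod_{i=1}^n\sum_mw_mp_m(\tau_i)$, where $\tau_1,\dots,\tau_n$ are the logged trajectories.

**Theorem 4.3 (Sample Complexity).** Suppose $\psi$ $C$-covers the true model $\theta^*$. Take $\Gamma$ from part 1 of Lemma 4.1 if $\psi$ is known, and from part 2 otherwise. With
$$n=\tilde O\big(\Gamma^2\,MHS^2A|\mathcal R|/\epsilon^2\big)$$
episodes, the estimator satisfies $\max_\pi|V^\pi_{\hat\theta}-V^\pi_{\theta^*}|\le\epsilon$ with probability at least $1-\delta$. In particular, an optimal policy of $\hat\theta$ is $2\epsilon$-optimal.

Here $\tilde O$ hides logarithms of the displayed quantities and of $1/\delta$.

Now fix $M\ge2$, $C\ge30$ and $\epsilon\le1/7$, and let $S,A,|\mathcal R|\ge2$ be at most polynomial in $H$. Theorems 3.2 and 4.3 show that, for a known behavior policy, **both evaluation and offline policy optimization have minimax sample complexity $\exp(\Theta(\sqrt H))$.**

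## 5 Proof Sketch

We outline the proof of Lemma 4.1; full proofs are in Appendix B. Two obstacles are absent from the segmented setting:

(a) We can remove a context at any window, but doing so uses an override, and we can afford only a few overrides.

(b) The contexts of the candidate $\theta$ need not be covered.

List the $2M$ contexts of both models together. Give context $j$ the weight $\nu_j=w_j^*$ if it belongs to $\theta^*$, and $\nu_j=-w_j$ if it belongs to $\theta$. Put
$$p(x)=(p_j(x))_j,\qquad\nu(h)=\nu\circ p(h),\qquad\Delta(h)=\langle\nu(h),\mathbf 1\rangle .$$
Thus $2\,\mathrm{TV}^\pi=\sum_\tau\pi(\tau)|\Delta(\tau)|$.

Number the window boundaries $0,\dots,L$, so that window $l$ joins boundaries $l$ and $l+1$. For a function $G\ge0$ on histories at boundary $l+1$, define the *follow* and *override* operators
$$\mathsf FG(h)=\sum_x\psi(x\mid h)G(hx),\qquad\mathsf OG(h)=\max_\pi\sum_x\pi(x)G(hx).$$
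Here $h$ is at boundary $l$, the path $x$ crosses window $l$, and $\pi$ ranges over policies on that window. We have
$$\mathsf FG\le\mathsf OG\le C^k\,\mathsf FG.\tag{1}$$

We first address (b). If the two models nearly agree on a window, the candidate inherits coverage on it.

**Lemma 5.1 (Inherited Coverage).** Suppose $\psi$ $C$-covers $\theta^*$. For every history $h$ at a boundary $l<L$, context $j$ of $\theta$, and function $f:\mathcal S\to[0,1]$,
$$|\nu_j(h)|\max_\pi\sum_x\pi(x)p_j(x)f(s(x))\le(2kC^2)^{2M}\Big(|\nu_j(h)|\sum_x\psi(x\mid h)p_j(x)f(s(x))+\sum_x|\Delta(hx)|\Big).$$

To treat both parts of Lemma 4.1 together, define a constant $K$ and error functions $e_l$ at boundary $l$ by
$$\text{part 1: }K=C,\ \ e_l=0;\qquad\text{part 2: }K=2(2kC^2)^{2M},\ \ e_l=MKC^k\,\mathsf F|\Delta|.$$

A *score supported on* $J\subseteq[2M]$ is a function on the histories at one boundary of the form
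$$G(h)=\max_{g\in Z_{s(h)}}\langle\nu(h),g\rangle .$$
Each $Z_s\subseteq[-1,1]^{2M}$ is a nonempty, compact, convex and symmetric set of vectors that vanish outside $J$. For example, $|\Delta|$ is a score supported on $[2M]$.

**Lemma 5.2 (Removing One Context).** If $G$ is a score at boundary $l+1$ supported on $J$, then $\mathsf OG$ is a score supported on $J$. Moreover, there are scores $D^j\le\mathsf OG$ supported on $J\setminus\{j\}$ such that
$$\mathsf OG\le K\,\mathsf FG+(K+1)\sum_{j\in J}D^j+e_l.$$

Hence an override is useful only through a score with fewer contexts. By induction on the support, such a score lets us give up an earlier override.

To account for these exchanges and resolve (a), we charge each override for its age. Let $G\ge0$ be a function at boundary $l$. For $B\subseteq\{0,\dots,l-1\}$, let $U^B(G)$ be the value of $T_0\cdots T_{l-1}G$ at the empty history, where $T_i=\mathsf O$ for $i\in B$ and $T_i=\mathsf F$ otherwise. With $\Lambda=4MK$, set
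$$W_q(G)=\max_{|B|\le q}\Lambda^{-\sum_{i\in B}(l-i)}\,U^B(G),\qquad\varepsilon=\max_lW_{2M-1}(e_l).$$

**Lemma 5.3 (Exchanging Overrides).** For $0\le q\le2M-1$ and every score $G$ supported on at most $q+1$ contexts,
$$W_q(\mathsf OG)\le\Lambda^{q+1}W_q(G)+\Lambda^q\varepsilon,\tag{2}$$
$$W_{q+1}(G)\le W_q(G)+\Lambda^q\varepsilon.\tag{3}$$

Inequality (2) advances by one window at a bounded loss, without increasing the number of overrides. Applying it $L$ times costs $\Lambda^{2ML}$. Removing the remaining overrides by (1) costs at most $C^{2Mk}$.

## 6 Additional Related Work

**Learning in LMDPs.** Polynomial guarantees are known under separation [1, 7], under shared transitions [8], and for any constant number of contexts [9]. In these results the learner chooses how the data are collected. The minimum-ratio subtraction in our proof of Lemma 5.1 comes from [9, Lemma A.1]. We use it within a single window to transfer coverage between models. Part 1 of Lemma 4.1 does not use it.

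**Off-Policy Evaluation in POMDPs.** Future-dependent value functions avoid trajectory weights under coverage of beliefs and outcomes [14, 16]. Zhang and Jiang [17] study history-dependent policies and analyze maximum likelihood after discarding candidates that violate their assumptions. Step 1 of our estimator uses the same device. Jajoo [5] and Luo et al. [11] prove exponential lower bounds under history-dependent logging. Their coverage conditions differ from ours, and their results concern general POMDPs.

**Biased Coins.** A policy whose action probabilities stay near $1/2$ after every history is a Santha–Vazirani source [13]. Our lower bound combines the balancing rule of [3] with a standard exponential drift argument [4], repeated over shrinking scales. The final reduction is Le Cam's two-point method [2].

## 7 Conclusion and Future Work

Memory in the behavior policy raises the cost of OPE in LMDPs from polynomial to $\exp(\Theta(\sqrt H))$. In particular, the polynomial guarantee of [9] cannot be recovered by replacing its memory resets with a small number of action interventions. Several questions remain.

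**Tightness in the Other Parameters.** Our bounds do not match in $M$ or $C$. For an unknown behavior policy, they also differ by a factor of $\sqrt{\log H}$ in the exponent.

**Partial Coverage and Regret.** Definition 2.2 covers all targets at once. A low-regret learner avoids costly segments, so our results do not settle the $\sqrt T$-regret question of [9].

**Towards Practical Estimators.** We make no claim of computational efficiency. The lower bound also uses actions whose effects span many scales. It would be useful to know which restrictions on these scales restore polynomial sample complexity.

## Appendix A. Proofs for Section 3

Let $\Sigma=\sum_t\alpha_t\in[1/2,1)$. For a fixed action sequence, context $m$ survives with probability $e^{-\Sigma+mX}$. Given a policy $\pi'$, let $\mathbb E_{\pi'}$ average over its actions when it is shown the state *alive* and reward zero throughout. The two models differ only in the last reward of surviving episodes. Therefore
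$$V^{\pi'}_{\theta_\sigma}=\tfrac12\mathbb E_{\pi'}e^{-\Sigma+\sigma X},\qquad\mathrm{TV}^{\pi'}(\theta_+,\theta_-)=e^{-\Sigma}\,\mathbb E_{\pi'}|\sinh X|\le\mathbb E_{\pi'}|X|.\tag{4}$$

### A.1 Proof of Lemma 3.1

The blocks fit into the episode because $I\ell\le9I(I+2b)/\eta^2\le H-1$.

**Coverage.** Every action has probability at least $1/4$. From *out*, all policies have the same state distribution. From *alive*, every policy survives with probability at least $e^{-2}$.

It remains to cover exits. Under any policy, the probability of exiting during a given interval is at most $\sum_t(1-e^{-2\alpha_t})$, summed over that interval. Under $\psi$, the probability of exiting exactly at time $t$ is at least $\frac14e^{-2}(1-e^{-2\alpha_t})$. All ratios in Definition 2.2 are thus at most $4e^2<30$.

**One block.** Within block $i$, the rescaled sum $Y=2^i\ell X_t$ is an integer. When $Y\ne0$, the policy $\psi$ decreases $|Y|$ by one with probability $(1+\eta)/2$ and otherwise increases it by one. Put
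$$\lambda=\tfrac12\log\tfrac{1+\eta}{1-\eta}\in[\eta,2\eta],\qquad\rho=\sqrt{1-\eta^2}\le1-\eta^2/2 .$$
For $Y\neq0$, one step multiplies the conditional mean of $e^{\lambda|Y|}$ by exactly $\rho$. From $Y=0$, its next value is $e^\lambda\le2$. Hence the next state $Y'$ satisfies
$$\mathbb E\big[e^{\lambda|Y'|}\mid Y\big]\le\rho\,e^{\lambda|Y|}+2 .$$
Suppose the block starts with $|Y|\le\eta\ell/4$. At its end,
$$\mathbb E\,e^{\lambda|Y|}\le\rho^\ell e^{\eta^2\ell/2}+4\eta^{-2}\le5\eta^{-2}.$$
By Markov's inequality, the block ends with $|Y|\le\eta\ell/8$ except with probability at most $5\eta^{-2}e^{-\eta^2\ell/8}\le5\eta^{-2}e^{-I-2b}$.

**All blocks.** The first block starts at $Y=0$. Passing to the next block doubles $Y$, so a successful block gives the required starting condition for the next. Thus $|X|\le2^{-I}$ outside an event of $\psi$-probability at most $5I\eta^{-2}e^{-I-2b}$.

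A policy with at most $b$ overrides gives each action sequence at most $4^b\le e^{2b}$ times its probability under $\psi$. Since $|X|\le1$ and $5I(2/e)^I\le6$,
$$\mathbb E_{\pi'}|X|\le2^{-I}+5I\eta^{-2}e^{-I}\le7\eta^{-2}2^{-I}.$$
Now apply (4). ∎

### A.2 Proof of Theorem 3.2

By (4), the target values in the two models differ by $\frac12(1-e^{-2\Sigma})\ge\frac12(1-e^{-1})>2/7$.

Both models have optimal value $1/2$. The two values of any single policy sum to at most $e^{-\Sigma}\cosh\Sigma\le\frac12(1+e^{-1})<5/7$. So no policy is $1/7$-optimal in both.

For either task, a successful learner therefore identifies the model with probability at least $2/3$. The two laws of its transcript must then have total variation distance at least $1/3$. Coupling the episodes one at a time and using Lemma 3.1 bounds this distance by $7n\eta^{-2}2^{-I}$. ∎

### A.3 Proof of Proposition 3.3

Use $q=2d+2$ blocks of odd length $\ell$, with $H=q\ell+1$. While alive, the state records the running sum of the actions in the current block. Let $u_i=\pm1$ be the majority action of block $i$. At the last step of that block, context $m$ survives with probability $\exp(-(1-mu_i)/q)$. There are no other exits, and the final reward is as before. Then (4) holds with $\Sigma=1$ and $X=\sum_iu_i/q$.

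For $\beta\in\{\pm1\}^q$, let $\pi_\beta$ play $\beta_i$ with probability $2/3$, independently at each step of block $i$. At the final step it plays uniformly. The target is $\pi_{(1,\dots,1)}$. The behavior policy draws $\beta$ uniformly subject to $\sum_i\beta_i=0$ and runs $\pi_\beta$. Its action probabilities given any history lie in $[1/3,2/3]$.

By Hoeffding's inequality, $u=\beta$ except with probability at most $\xi=qe^{-\ell/18}$. Hence $\mathrm{TV}^\psi\le\xi$. The target values differ by at least $(1-2\xi)e^{-1}\sinh1$, which exceeds $2/7$ when $\xi\le1/8$. As in A.2, it follows that $n\ge1/(3\xi)$.

To bound $C_d$, partition a checkpoint event according to the block in which the episode exits, if any. Each part constrains at most $d+1$ blocks and the final step. On other blocks it requires at most survival. Given $m$ and $\beta$, its probability factors over blocks.

Some balanced $\beta$ equals $+1$ on the constrained blocks, and this $\beta$ is drawn with probability at least $2^{-q}$. Its factors on those blocks equal the target's, and its remaining factors have product at least $e^{-2}$. Summing over the parts gives $C_d\le e^22^q$. ∎

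## Appendix B. Proofs for Sections 4 and 5

### B.1 Proof of Lemma 5.1

Fix the window, $j$ and $f$. For a node $v$ in the window, let $x$ range over paths from $v$ to the end of the window, and define
$$\overline V(v)=\max_\pi\sum_x\pi(x)p_j(x)f(s(x)),\qquad\underline V(v)=\min_{h:\,v(h)=v}\sum_x\psi(x\mid h)p_j(x)f(s(x)).$$
Also define the seminorm $\mathcal E_v(\mu)=\sum_x|\langle\mu,p(x)\rangle|$.

Call $\mu\in\mathbb R^{2M}$ *admissible* if it is nonnegative on the contexts of $\theta^*$ and nonpositive on those of $\theta$. Let $\kappa=2kC^2$. We show by induction on $N$ that, for every $v$ and every admissible $\mu$ with at most $N$ nonzero entries,
$$|\mu_j|\,\overline V(v)\le\kappa^N\big(|\mu_j|\,\underline V(v)+\mathcal E_v(\mu)\big).\tag{5}$$
The lemma follows by taking $\mu=\nu(h)$ and $N=2M$.

If $\mu$ vanishes on all contexts of $\theta^*$, then $\mathcal E_v(\mu)\ge|\mu_j|$ and (5) holds. This includes $N=0$. Otherwise fix a context $m$ of $\theta^*$ with $\mu_m>0$.

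**Step 1: subtraction.** Let $h_0$ attain $\underline V(v)$, and put $Q(u)=(P_i^\psi(u\mid h_0))_i$, so that $Q(v)=\mathbf 1$. For a step $z$ from $u$ to $u'$, set $c(z)=0$ if $Q_m(u')=0$. Otherwise set
$$c(z)=\min\Big\{\frac{Q_i(u)\,p_i(z)}{Q_i(u')}:\ \mu_i\ne0,\ Q_i(u')>0\Big\}.$$
Define the remainder
$$R(z)=Q(u)\circ p(z)-c(z)\,Q(u').$$
It is nonnegative on the support of $\mu$, and it vanishes on at least one coordinate of that support. Indeed, if $Q_m(u')>0$, it vanishes at a minimizer. If $Q_m(u')=0$, it vanishes at $m$, because $Q_m(u)p_m(z)\le CQ_m(u')$. So $\mu\circ R(z)$ is admissible and has at most $N-1$ nonzero entries.

**Step 2: decomposition.** Let $\pi$ be a memoryless policy attaining $\overline V$ at every node, and write $\pi(z)$ for the probability of the action in $z$. Set $\omega(v)=1$ and $\omega=0$ at the other nodes of the same time. Define recursively
$$\omega(z)=\omega(u)\pi(z)\ \text{ for }z\text{ leaving }u,\qquad\omega(u')=\sum_{z\text{ entering }u'}\omega(z)c(z).$$
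Since $c(z)Q_m(u')\le Q_m(u)p_m(z)$, induction on time gives $\omega(u)Q_m(u)\le P^\pi_m(u\mid h_0)$. Also, $\omega(u)=0$ whenever $Q_m(u)=0$. Coverage of $m$ therefore implies $\omega(u)\le C$ and $\omega(z)\le C$.

Consider the sum of $\omega(u)Q_j(u)\overline V(u)$ over the nodes at one time. Apply the Bellman equation and substitute $Q_j(u)p_j(z)=c(z)Q_j(u')+R_j(z)$. This gives the same sum at the next time, plus $\sum_z\omega(z)R_j(z)\overline V(u')$. The sum starts at $\overline V(v)$ and is at most $C\underline V(v)$ at the end of the window. Hence
$$\overline V(v)\le C\,\underline V(v)+\sum_z\omega(z)R_j(z)\,\overline V(u'),\tag{6}$$
where $z$ ranges over the steps at no more than $k$ times.

**Step 3: induction.** We may assume $\mu_j\neq0$. Multiply (6) by $|\mu_j|$ and apply (5) to $\mu\circ R(z)$ at $u'$. We bound the two resulting sums over the steps at any one time.

First, $R_j(z)\le Q_j(u)p_j(z)$, and $\psi$ takes the action in $z$ with probability at least $1/C$. Since $\underline V(u')$ is a lower bound on the value of $\psi$ after every history ending at $u'$,
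$$\sum_z\omega(z)R_j(z)\,\underline V(u')\le C\sum_zQ_j(u)p_j(z)\,\underline V(u')\le C^2\,\underline V(v).$$
Second, the triangle inequality and the definition of $\omega(u')$ give
$$\sum_z\omega(z)\,\mathcal E_{u'}(\mu\circ R(z))\le C\sum_z\mathcal E_{u'}\big(\mu\circ Q(u)\circ p(z)\big)+C\sum_{u'}\mathcal E_{u'}\big(\mu\circ Q(u')\big)\le2C\,\mathcal E_v(\mu).$$
The last inequality follows by expanding $Q$ as a sum over paths, whose policy weights are at most one.

As $2C\le C^2$, we obtain (5) with the constant $C+kC^2\kappa^{N-1}\le\kappa^N$. ∎

### B.2 Proof of Lemma 5.2

Let $(Z_s)$ define $G$. For each state $s$ at boundary $l$, let $Z'_s$ be the convex hull of the vectors
$$\sum_x\pi(x)\,p(x)\circ g_x,$$
where $x$ crosses the window from $s$, $\pi$ is any policy on the window, and $g_x\in Z_{s(x)}$. This set is compact, symmetric and supported on $J$. Its entries lie in $[-1,1]$ because $\sum_x\pi(x)p_j(x)=1$. The score it defines is $\mathsf OG$.

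Let $D^j$ be the score defined by $Z'_s\cap\{g:g_j=0\}$. Then $D^j\le\mathsf OG$, and $D^j$ is supported on $J\setminus\{j\}$.

Fix $h$, and choose $g\in Z'_{s(h)}$ attaining $\mathsf OG(h)$. For $j\in J$, put $f_j(s)=\max_{y\in Z_s}y_j\in[0,1]$ and
$$a_j=\max_\pi\sum_x\pi(x)p_j(x)f_j(s(x)),\qquad b_j=\sum_x\psi(x\mid h)p_j(x)f_j(s(x)).$$
By symmetry, $|g_j|\le a_j$.

**Case 1: $a_j\le Kb_j$ for some $j\in J$.** Use the policy $\psi(\cdot\mid h)$ and choose each $g_x$ to maximize coordinate $j$. This gives $g'\in Z'_{s(h)}$ with
$$g'_j=b_j,\qquad|\langle\nu(h),g'\rangle|\le\mathsf FG(h).$$
Let $c=g_j/b_j$, with $c=0$ if $b_j=0$. Then $|c|\le K$. The vector $(g-cg')/(K+1)$ lies in $Z'_{s(h)}$ and has $j$-th coordinate zero. Therefore
$$\mathsf OG(h)=c\langle\nu(h),g'\rangle+\langle\nu(h),g-cg'\rangle\le K\,\mathsf FG(h)+(K+1)D^j(h).$$

**Case 2: $a_j>Kb_j$ for every $j\in J$.** A covered context satisfies $a_j\le Cb_j$. In part 1, $J$ must thus be empty, and there is nothing to prove. In part 2, $J$ contains only contexts of $\theta$. For each of them, Lemma 5.1 gives
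$$|\nu_j(h)|a_j\le\tfrac K2|\nu_j(h)|b_j+\tfrac K2\sum_x|\Delta(hx)|.$$
The first term on the right is at most half of the left side. Hence $|\nu_j(h)|a_j\le K\sum_x|\Delta(hx)|\le KC^k\,\mathsf F|\Delta|(h)$. Summing over at most $M$ contexts gives $\mathsf OG(h)\le e_l(h)$. ∎

### B.3 Proof of Lemma 5.3

Each $W_q$ is monotone, subadditive and positively homogeneous on nonnegative functions. Advancing one boundary increases the age of every override by one. Therefore
$$W_q(\mathsf FG)\le\Lambda^qW_q(G),\qquad W_{q-1}(\mathsf OG)\le\Lambda^qW_q(G)\quad(\text{the latter for }q\ge1).\tag{7}$$
We use induction on $q$, proving first (2) and then (3).

**Proof of (2).** If $q=0$, every $D^j$ is zero, and (2) follows from Lemma 5.2 and (7).

If $q\ge1$, each $D^j$ is supported on at most $q$ contexts. Inequality (3) for $q-1$, the bound $D^j\le\mathsf OG$, and (7) give
$$W_q(D^j)\le W_{q-1}(D^j)+\Lambda^{q-1}\varepsilon\le\Lambda^qW_q(G)+\Lambda^{q-1}\varepsilon .$$
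By Lemma 5.2,
$$W_q(\mathsf OG)\le\big(K+2M(K+1)\big)\Lambda^qW_q(G)+\big(1+2M(K+1)\Lambda^{q-1}\big)\varepsilon .$$
This proves (2), since $K+2M(K+1)\le\Lambda$.

The operator $\mathsf O$ preserves supports, so we may iterate (2). Summing the geometric series of errors yields
$$W_q(\mathsf O^iG)\le\Lambda^{(q+1)i}\big(W_q(G)+\Lambda^q\varepsilon\big).\tag{8}$$

**Proof of (3).** Let $G$ be at boundary $l$. Only sets with $|B|=q+1$ need consideration. Put $t=\max B$ and $B'=B\setminus\{t\}$. Since $\mathsf F\le\mathsf O$, we have $U^B(G)\le U^{B'}(\mathsf O^{l-t}G)$. The ages satisfy
$$\sum_{i\in B}(l-i)=(q+1)(l-t)+\sum_{i\in B'}(t-i).$$
The term of $W_{q+1}(G)$ indexed by $B$ is thus at most $\Lambda^{-(q+1)(l-t)}W_q(\mathsf O^{l-t}G)$. By (8), this is at most $W_q(G)+\Lambda^q\varepsilon$. ∎

### B.4 Proof of Lemmas 4.1 and 4.2

Take $G=|\Delta|$ at boundary $L$ and $q=2M-1$. By dynamic programming, $\mathsf O^LG$ equals $2\max_\pi\mathrm{TV}^\pi$ at the empty history. Hence (8) gives
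$$2\max_\pi\mathrm{TV}^\pi\le\Lambda^{2ML}\Big(\max_{|B|\le2M-1}U^B(G)+\Lambda^{2M-1}\varepsilon\Big).\tag{9}$$
Moreover, $U^B(G)=2\,\mathrm{TV}^{\pi'}$ for a policy $\pi'$ that follows $\psi$ outside the windows in $B$.

**Both models covered.** Here $\varepsilon=0$ and $\Lambda=4MC$, so (9) is Lemma 4.2. By (1), $U^B(G)\le2C^{k(2M-1)}\,\mathrm{TV}^\psi$. Choosing $k=\lceil\sqrt H\rceil$ gives $L\le k$ and proves part 1 of Lemma 4.1.

**Arbitrary candidate.** The total variation distance between history laws is at most that between trajectory laws. Together with (1), this gives $\varepsilon\le2MKC^{2Mk}\,\mathrm{TV}^\psi$. Inequality (9) becomes
$$\max_\pi\mathrm{TV}^\pi\le\Lambda^{2M(L+1)}C^{2Mk}\,\mathrm{TV}^\psi,\qquad\Lambda=8M(2kC^2)^{2M}.$$
The logarithm of this factor is $O\big(M^2(H/k)\log(kC)+Mk\log C\big)$. Choosing $k=\lceil\sqrt{H\log H}\rceil$ proves part 2. ∎

### B.5 Proof of Theorem 4.3

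Let $D=MHS^2A|\mathcal R|$ and $\zeta=\delta/(2n)$. By coupling, $\max_\pi\mathrm{TV}^\pi$ is at most the total variation distance between the mixing weights, plus $H$ times the largest such distance between corresponding kernels. Partition the parameter space by a sufficiently fine grid, and choose one member of $\Theta_0$ from each cell that meets it. This gives a $\zeta$-net with $\log|\mathcal N|=O(D\log(D/\zeta))$.

Let $\theta^\circ\in\mathcal N$ be within $\zeta$ of $\theta^*$. Suppose first that the data come from $\theta^\circ$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\theta\in\mathcal N$ then has likelihood at least that of $\theta^\circ$ with probability at most
$$\Big(\sum_\tau\sqrt{P_\theta^\psi(\tau)P_{\theta^\circ}^\psi(\tau)}\Big)^n\le\exp\Big(-\tfrac n2\,\mathrm{TV}^\psi(\theta,\theta^\circ)^2\Big).$$
Take a union bound over $\mathcal N$ at level $\delta/2$. Replacing $\theta^\circ$ by $\theta^*$ changes the law of the data by at most $n\zeta=\delta/2$. Thus, with probability at least $1-\delta$,
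$$\mathrm{TV}^\psi(\theta^*,\hat\theta)\le\zeta+\sqrt{\frac{2\log(2|\mathcal N|/\delta)}n}.$$
For the stated $n$, this is at most $\epsilon/\Gamma$.

If $\psi$ is known, it $C$-covers $\hat\theta$ by construction, and part 1 of Lemma 4.1 applies. Otherwise part 2 applies. In both cases $\max_\pi\mathrm{TV}^\pi(\theta^*,\hat\theta)\le\epsilon$, which gives both conclusions. ∎
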